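\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\Mnat}{{M$^{\natural}$}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\Ex}{Ex}

\begin{document}

\title{A Note on the Limits of Parity Lifting\\ on Jump Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Murota showed that a jump \Mnat-convex function becomes jump M-convex when a parity coordinate is appended, and deduced that jump \Mnat-convexity survives aggregation, convolution, composition, and transformation by networks. We prove that this reduction to constant parity does not extend to general jump systems, even with any number of auxiliary variables constrained in disjoint groups by jump systems of smaller dimension. For every $n\geq 15$ we give a jump system in $\{0,1\}^n$ whose indicator function cannot be obtained, by these operations and pointwise limits, from jump \Mnat-convex functions in any number of variables and valuated jump systems in fewer than $n$ variables. The same holds for its $\ell_1$-distance function, which is finite everywhere. Using finite orthogonal geometries, we also show that valuated jump systems with simultaneous exchanges of any fixed length do not generate all jump systems, and that continuum many classes closed under the operations lie between the jump \Mnat-convex functions and the valuated jump systems.
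\end{abstract}

\section{Introduction}
\label{SCintro}

The jump systems of Bouchet and Cunningham \cite{BC95} include matroids, delta-matroids, and the degree sequences of the subgraphs of a graph. Convexity on jump systems was first developed for those of constant parity \cite{KMT07,Mur06}, where it is now called jump M-convexity. Murota \cite{Mur21} introduced the wider class of jump \Mnat-convex functions. Extending a theorem of Geelen on sets, he proved that each of them becomes jump M-convex when the parity of the component sum is recorded in one more variable. From this he derived that the class is closed under a long list of operations.

Some jump systems, such as $\{0,2,3\}\subseteq\ZZ$, lie outside this theory. That example leaves open a natural way to improve the lifting theorem, namely to allow more auxiliary variables and to constrain them by low-dimensional jump systems. We ask for a representation
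\begin{equation}\label{lift}
 f(x)=\inf_{z_1,\dots,z_m}\bigl\{\tilde f(x,z_1,\dots,z_m)+h_1(z_1)+\dots+h_m(z_m)\bigr\},
\end{equation}
where $\tilde f$ is jump M-convex, $m$ is arbitrary, and each $h_j$ has at most $k$ variables. We let $h_j$ be any valuated jump system in the sense of Shao and Xu \cite{SX26}, for instance the indicator function of any jump system. Murota's theorem gives \eqref{lift} with $m=k=1$ and $h_1=0$. The case $k=1$ already covers $\{0,2,3\}$ and the functions that arise from general factors of graphs \cite{Cor88}. For a valuated jump system in $n$ variables, $k=n$ is trivially enough.

Our main result (Theorem~\ref{THmain}) is that the trivial bound $k=n$ is optimal for every $n\geq15$. It stays optimal if \eqref{lift} is replaced by any sequence of the operations of \cite{Mur21} and pointwise limits. The first example is easy to describe. Label one vertex of $K_6$ by $-1$ and the other five by $1$, and take the spanning forests in which no component has label sum divisible by three. A separate argument, which does not cover limits, shows that $k=n$ is also needed for $n=2$ (Theorem~\ref{THplane}). We do not determine the optimal $k$ for $3\leq n\leq14$.

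Several limitations of constructions of this kind are known. Calvert, Dermenjian, Fink, and Smith \cite{CDFS26} characterized the delta-matroids to which Geelen's theorem applies. Shao and \v{Z}ivn\'y \cite{SZ26} determined which general factor constraints have matching gadgets, and Kazda, Kolmogorov, and Rol\'inek \cite{KKR19} found an even delta-matroid with no such gadget. Closest in spirit is the theorem of Husi\'c, Loho, Smith, and V\'egh \cite{HLSV22} that induction by networks and contraction do not produce all valuated matroids from matroids. The objects excluded in the last three papers are one-dimensional jump systems or, up to sign, jump M-convex functions. All of them are permitted building blocks here.

The proof relies on rigidity, a notion due to Dress and Wenzel \cite{DW92} for matroids. We use it with the valuations on general delta-matroids of Cheung, Chin, Liu, and Vinzant \cite{CCLV26}. We show that the operations cannot create a suitable rigid delta-matroid unless it is present in an input (Theorem~\ref{THclosed}). We then prove rigidity for two families without simultaneous exchange (Theorem~\ref{THprime}). The first consists of $\Gamma$-graphic delta-matroids of Kim, Lee, and Oum \cite{KLO21}. The second comes from finite orthogonal geometries, and parallels the rigidity of finite projective spaces proved in \cite{DW92}.

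Section~\ref{SCdefs} fixes the terminology and presents the examples, and Section~\ref{SCmain} proves the main result. Section~\ref{SCfurther} shows that longer simultaneous exchanges do not reach all jump systems, that there are continuum many closed classes, and that one-dimensional constraints fail in the plane.

\section{Definitions}
\label{SCdefs}

Functions $f:\ZZ^n\to\RR\cup\{+\infty\}$ are assumed to have a nonempty effective domain $\dom f$. The indicator function $\delta_S$ of a set $S$ is $0$ on $S$ and $+\infty$ elsewhere. We write $[x,y]$ for the smallest integer box containing $x$ and $y$. A \emph{step} is a unit coordinate vector or its negative, and an \emph{$(x,y)$-increment} is a step $s$ with $x+s\in[x,y]$.

A nonempty set $S\subseteq\ZZ^n$ is a \emph{jump system} if, whenever $x,y\in S$ and an $(x,y)$-increment $s$ satisfies $x+s\notin S$, some $(x+s,y)$-increment $t$ satisfies $x+s+t\in S$. It has \emph{constant parity} if the component sums of its points are congruent modulo two. For an integer $r\geq2$ consider the following axiom.
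\begin{description}
\item[(JM$_r$-EXC)]
Given $x,y\in\dom f$ and an $(x,y)$-increment $s$, there is a vector $u$ with $x+u\in[x+s,y]$, $\|u\|_1\leq r$, and
\[
 f(x)+f(y)\geq f(x+u)+f(y-u).
\]
\end{description}
A function is \emph{jump \Mnat-convex} if it satisfies (JM$_2$-EXC), and \emph{jump M-convex} if moreover $u$ can always be chosen with $\|u\|_1=2$. A set $S$ is a \emph{simultaneous exchange} (\emph{s.e.}) jump system if $\delta_S$ is jump \Mnat-convex. Let $\pi(x)\in\{0,1\}$ be the parity of the component sum of $x$. The lifting theorem \cite[Theorems 3.1 and 3.2]{Mur21} states that $f$ is jump \Mnat-convex exactly when the function $(\pi(x),x)\mapsto f(x)$, extended by $+\infty$, is jump M-convex.

Following \cite{SX26}, with minimization in place of maximization, we call $f$ a \emph{valuated jump system} if it has the next property. The class of these functions is denoted by $\JJ$.
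\begin{description}
\item[(VJ)]
If $x,y\in\dom f$ are the only minimizers over $[x,y]$ of the sum of $f$ and a linear function, then $\|x-y\|_1\leq2$.
\end{description}

By \emph{the operations} we mean those of \cite[Section 4]{Mur21}. They are translation, sign inversion and permutation of variables, multiplication by a nonnegative scalar, addition of a separable convex function, restriction, projection, aggregation, convolution, composition, splitting, and transformation by a network with convex arc costs. Direct sum is a special case of composition. A univariate convex function is understood to have an interval as its effective domain. We apply an operation, or take a pointwise limit, only when the result has a nonempty effective domain and does not take the value $-\infty$. All the operations preserve jump \Mnat-convexity \cite{Mur21}.

A class of functions is \emph{closed} if it includes all jump \Mnat-convex functions and is stable under the operations and under pointwise limits of sequences. Let $\JJ_k$ be the smallest closed class that includes all valuated jump systems in at most $k$ variables. Every function of the form \eqref{lift} belongs to $\JJ_k$.

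We identify subsets of a finite set $E$ with their characteristic vectors, and write $x_e$ for the coordinate function of $e\in E$. A \emph{delta-matroid} is a jump system $D\subseteq\{0,1\}^E$. Its \emph{exchange axiom} says that for $X,Y\in D$ and $e\in X\sd Y$ there is $e'\in X\sd Y$, possibly equal to $e$, with $X\sd\{e,e'\}\in D$.

A \emph{cell} of a set function $g:2^E\to\RR\cup\{+\infty\}$ is a family $\argmin(g+p)$, where $p$ is linear. A \emph{face} of a family $D$ is a cell of $\delta_D$. Faces of cells of $g$ are cells of $g$, and so are the cells of the restriction of $g$ to a face of $\dom g$. A nonempty family is a delta-matroid exactly when each edge of its convex hull has $\ell_1$-length at most two \cite{BGW03}. Hence all cells of $g$ are delta-matroids if and only if $|X\sd Y|\leq2$ for every two-point cell $\{X,Y\}$. In this case $g$ is a \emph{valuated delta-matroid} in the sense of \cite{CCLV26}, or a \emph{valuation on} $\dom g$.

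A \emph{section} of $f$ is a set function
\begin{equation}\label{section}
 g(X)=f\Bigl(x^\circ+\sum_{e\in X}s_e\Bigr)\qquad(X\subseteq E)
\end{equation}
with nonempty effective domain, where $x^\circ\in\ZZ^n$ and the $s_e$ are steps, possibly repeated. We say that $f$ \emph{contains} a delta-matroid $D$ if $D$ is a cell of a section of $f$, and we put
\[
 \Ex(D)=\{f\in\JJ\mid f\text{ does not contain }D\}.
\]
A \emph{minor} of a set function $g$ is a function $X\mapsto g(X^\circ\sd\iota(X))$ with nonempty effective domain, where $X^\circ\subseteq E$ and $\iota$ is an injection from a finite set into $E$. Minors of families are defined through indicator functions. A minor of a section is a section. Consequently a function that contains $D$ contains every minor of $D$.

\begin{lemma}\label{LMbasic}
{\rm(1)} A function belongs to $\JJ$ if and only if all its sections are valuated delta-matroids.

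\noindent{\rm(2)} The indicator function of every jump system belongs to $\JJ$.

\noindent{\rm(3)} A jump \Mnat-convex function belongs to $\JJ$ and contains only s.e.\ jump systems.
\end{lemma}
\begin{proof}
(1) If $x,y$ violate (VJ), take $x^\circ=x$ and let the $s_e$ be the steps of a shortest lattice path from $x$ to $y$. This section has the cell $\{\emptyset,E\}$ with $|E|\geq3$.

Conversely, suppose that a section $g$ is not a valuated delta-matroid. Passing to a minor, we may assume $\argmin(g+p)=\{\emptyset,E\}$ and $|E|\geq3$. No two steps are opposite, since $s_e=-s_{e'}$ would give $g(Z)+g(E\setminus Z)=g(\emptyset)+g(E)$ for $Z=\{e,e'\}$. So the points in \eqref{section} fill a box, in which $\emptyset$ and $E$ give opposite corners at distance $|E|$. Average $p$ over the permutations of $E$ that preserve $e\mapsto s_e$. These permutations leave $g$ invariant, so $\emptyset$ and $E$ remain the only minimizers. The averaged $p$ comes from an affine function on the box, and (VJ) fails.

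(2) Suppose that $x,y$ and a linear function $p$ violate (VJ) for $\delta_S$. We may assume $x=0$ and $y\geq0$. Then $p(y)=0$, and $p$ is positive at all points of $S\cap[x,y]$ other than $x$ and $y$. Let $\alpha\leq0\leq\beta$ be the least and greatest coefficients of $p$ on the support of $y$. The jump system axiom at $x$, for a step of value $\alpha$, gives $\alpha+\beta>0$. At $y$, for a step of value $-\beta$, it gives $-\beta-\alpha>0$. This is a contradiction.

(3) A section is formed by translation, restriction, splitting, sign inversion, and addition of the indicator function of the unit cube. It is therefore jump \Mnat-convex, and stays so when a linear function is added. By (JM$_2$-EXC) its cells are s.e.\ jump systems. Now apply (1).
\end{proof}

We call a delta-matroid $D$ on $E$ \emph{prime} if it satisfies three conditions.
\begin{description}
\item[(P1)] $D$ is \emph{rigid}: every valuation on $D$ agrees on $D$ with an affine function.
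\item[(P2)] An affine function that takes only the values $0$ and $1$ on $D$ agrees on $D$ with a constant, with some $x_e$, or with some $1-x_e$.
\item[(P3)] $D$ is not a product of two families on nonempty complementary subsets of $E$.
\end{description}
Our two families of examples are the following.

\begin{example}\label{EXforest}
Write $n\geq15$ as $n=15+3m-j$ with $m\geq0$ and $j\in\{0,1,2\}$. Start from the complete graph on $T=\{o,1,2,3,4,5\}$. Add a set $W$ of $m$ new vertices, each joined to $1$, $2$, and $3$, and delete the first $j$ of the edges $12$, $13$. The resulting graph $G_n$ is simple and has $n$ edges. It is 3-connected, since it arises from $K_5$ by repeatedly adding a vertex of degree at least three.

Label the vertices in $\ZZ/3\ZZ$ by giving $o$ the label $-1$, the vertices $1,\dots,5$ the label $1$, and the vertices of $W$ the label $0$. Let $D_n$ consist of the edge sets of the spanning forests of $G_n$ in which every component has a nonzero label sum. Isolated vertices count as components. By \cite[Theorem 1.1]{KLO21}, $D_n$ is a delta-matroid. The total label is $1$, so all spanning trees belong to $D_n$.

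Contracting the edges $z1$ for $z\in W$, and keeping one edge from each parallel class, turns $G_n$ into $G_{15}=K_6$. Thus $D_{15}$ is a minor of $D_n$.
\end{example}

\begin{example}\label{EXgeom}
For a symmetric matrix $A$ over a field, the index sets of the nonsingular principal submatrices form a delta-matroid $D(A)$, to which $\emptyset$ belongs \cite{Bou88}. Let $V$ be a finite-dimensional space over $\FF_q$, with $q$ odd, equipped with a nondegenerate symmetric bilinear form $\beta$. Let $E$ contain one nonzero vector from each one-dimensional subspace, and let $D(V)$ be the delta-matroid of the Gram matrix of $E$. Its members are the independent sets that span nondegenerate subspaces.
\end{example}

\section{Jump systems that admit no lift}
\label{SCmain}

\subsection{Theorems}

The main result is the following lower bound.

\begin{theorem}\label{THmain}
Let $n\geq15$. No function on $\ZZ^n$ whose set of minimizers is $D_n$ belongs to $\JJ_{n-1}$. In particular, $\delta_{D_n}$ and the finite-valued function
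\[
 d_n(x)=\min\{\|x-y\|_1\mid y\in D_n\}
\]
are valuated jump systems in $n$ variables that have no representation \eqref{lift} with $k<n$.
\end{theorem}

We thus have a strictly increasing chain
\[
 \{\text{jump \Mnat-convex functions}\}\subsetneq\JJ_{14}\subsetneq\JJ_{15}\subsetneq\JJ_{16}\subsetneq\cdots\subsetneq\JJ .
\]
Theorem~\ref{THmain} is derived in Section~\ref{SCproofmain} from the next two theorems, which are proved in Sections~\ref{SCproofclosed} and~\ref{SCproofprime}.

\begin{theorem}\label{THclosed}
The class $\JJ$ is closed. If $D$ is a prime delta-matroid that is not an s.e.\ jump system, then $\Ex(D)$ is closed as well.
\end{theorem}

\begin{theorem}\label{THprime}
The delta-matroids $D_n$ with $n\geq15$, and $D(V)$ with $q$ odd and $\dim V\geq13$, are prime and are not s.e.\ jump systems.
\end{theorem}

\subsection{Proof of Theorem~\ref{THclosed}}
\label{SCproofclosed}

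We first bring the operations into a common form.

\begin{lemma}\label{LMnormal}
The output of any operation other than scalar multiplication can be written as
\begin{equation}\label{normal}
 f(y)=\inf_z F(y,z,z),
\end{equation}
where $F$ is, up to the order of its variables, the direct sum of the inputs and a jump \Mnat-convex function $h$.
\end{lemma}
\begin{proof}
The variables of $h$ are the output variables and a copy of each input variable. For a network we add two variables for each arc, one at either end. Every operation relates these variables by linear equations with coefficients $\pm1$, in which no variable occurs twice. For a network, these are the conservation laws at the vertices. The operation may also add a separable convex cost. Let $h$ equal this cost on the solution set and $+\infty$ elsewhere. Up to sign inversions, $h$ is a direct sum of \Mnat-convex functions, so it is jump \Mnat-convex. Identifying each input variable with its copy, and the two variables of each arc with each other, gives \eqref{normal}.
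\end{proof}

The next lemma handles limits, including infima that are not attained.

\begin{lemma}\label{LMlimit}
Suppose that valuated delta-matroids $g_k$ on $E$ converge pointwise to $g$. Then $g$ is a valuated delta-matroid, and each rigid cell of $g$ is a cell of $g_k$ for all large $k$.
\end{lemma}
\begin{proof}
Let $C$ be a cell of $g$. Adding one affine function to all the functions, we may assume that $g=0$ on $C$ and $g>0$ elsewhere. The restriction $w_k$ of $g_k$ to $C$ tends to zero, whereas off $C$ the values of $g_k$ eventually exceed a positive constant.

A maximal cell of $w_k$ includes an affine basis of $C$. It is the zero set of a nonnegative function $w_k+\ell_k$ on $C$, where the affine function $\ell_k$ interpolates $-w_k$ on that basis. There are finitely many bases, so all these $\ell_k$ can be chosen to tend to zero. For large $k$, the maximal cells of $w_k$ are therefore cells of $g_k$. So are their faces, that is, all cells of $w_k$. In particular $w_k$ is a valuation on $C$.

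If $C$ has two points or is rigid, then $w_k$ is affine on $C$, and $C$ itself is a cell of $g_k$. This proves both assertions.
\end{proof}

We shall use a simple consequence of the exchange axiom.

\begin{lemma}\label{LMcorner}
Let $Q$ be a delta-matroid with two distinguished elements $a,b$. Let $Q_{ij}$ be the family on the other elements obtained by fixing $(x_a,x_b)=(i,j)$. If $Q_{10}$ is empty and $Q_{00},Q_{11}$ are nonempty, then $Q_{00}=Q_{11}$.
\end{lemma}
\begin{proof}
Take a member of $Q$ that avoids $a,b$ and one that includes both. An exchange at $a$ from the first toward the second must also add $b$. An exchange at $b$ in the opposite direction must also remove $a$.
\end{proof}

The central step is the identification of two binary variables.

\begin{lemma}\label{LMglue}
Let $G$ be a valuated delta-matroid on $E\cup\{a,b\}$, and let $G_{ij}$ be the function on $2^E$ obtained by fixing $(x_a,x_b)=(i,j)$. Suppose that $g=\min(G_{00},G_{11})$ is not identically $+\infty$.

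\noindent{\rm(1)} The function $g$ is a valuated delta-matroid.

\noindent{\rm(2)} If a prime delta-matroid $D$ is a cell of $g$, then $D$ is a cell of a minor of $G$.
\end{lemma}
\begin{proof}
If $G_{00}$ or $G_{11}$ is identically $+\infty$, then $g$ is a minor of $G$. Assume that neither is. For a linear function $p$ put
\[
 C=\argmin(G_{00}+p),\qquad C'=\argmin(G_{11}+p).
\]
The cell $\argmin(g+p)$ is $C$, $C'$, or $C\cup C'$.

Suppose that both $G_{10}$ and $G_{01}$ are identically $+\infty$. A weight on $a$ that equalizes the two minima makes $(C\times\{00\})\cup(C'\times\{11\})$ a cell of $G$. Lemma~\ref{LMcorner} gives $C=C'$. So every cell of $g$ is a cell of $G_{00}$, and we are done.

By symmetry we may now assume that $G_{10}$ is not identically $+\infty$. Put $B=\argmin(G_{10}+p)$. Equalizing minima in the same way, we see that
\[
 Q=(C\times\{0\})\cup(B\times\{1\}),\qquad
 Q'=(B\times\{0\})\cup(C'\times\{1\})
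\]
are cells of the minors of $G$ defined by $x_b=0$ and by $x_a=1$, respectively. The last coordinate is $x_a$ in $Q$ and $x_b$ in $Q'$. Both families are delta-matroids.

(1) Let $\argmin(g+p)=\{X,Y\}$. If this cell is $C$ or $C'$, then $|X\sd Y|\leq2$. Otherwise we may assume $C=\{X\}$ and $C'=\{Y\}$. Take $Z\in B$. The exchange axiom at $a$ in $Q$ gives $|Z\sd X|\leq1$, and at $b$ in $Q'$ it gives $|Z\sd Y|\leq1$. Again $|X\sd Y|\leq2$.

(2) We may assume $p=0$, $\min g=0$, and $D=\argmin g$. If $D$ is $C$ or $C'$, there is nothing to prove. Otherwise $\min G_{00}=\min G_{11}=0$ and $D=C\cup C'$, where $C$ is a nonempty proper subfamily of $D$.

Part (1), applied to $G+\varepsilon x_a$, shows that $g_\varepsilon=\min(G_{00},G_{11}+\varepsilon)$ is a valuated delta-matroid. For small $\varepsilon>0$ it equals $0$ on $C$ and $\varepsilon$ on $D\setminus C$. Since $g_\varepsilon\to g$, Lemma~\ref{LMlimit} shows that $D$ is a cell of $g_\varepsilon$ for some such $\varepsilon$. Hence $g_\varepsilon/\varepsilon$ is affine on $D$. By (P2), $C$ is the part of $D$ on which some coordinate $x_e$ has a prescribed value. Replacing $x_e$ by $1-x_e$ throughout if necessary, we assume that this value is $0$.

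For a family on $E$, let the subscript $i$ indicate the family on $E-e$ obtained by fixing $x_e=i$. Then $D_0$ and $D_1$ are nonempty, and
\[
 C_0=D_0,\qquad C_1=\emptyset,\qquad C'_1=D_1 .
\]
If $B_1\neq\emptyset$, Lemma~\ref{LMcorner} for $Q$ and the elements $e,a$ gives $B_1=C_0=D_0$. Fixing $x_e=1$ in $Q'$ then yields $D$, with $b$ in the role of $e$. If $B_1=\emptyset$, then $B_0\neq\emptyset$, and Lemma~\ref{LMcorner} for $Q'$ and the elements $e,b$ gives $B_0=C'_1=D_1$. Fixing $x_e=0$ in $Q$ then yields $D$, with $a$ in the role of $e$. In both cases $D$ is a cell of a minor of $G$.
\end{proof}

We can now prove the theorem. Let $\mathcal C$ be either $\JJ$ or $\Ex(D)$. By Lemma~\ref{LMbasic}, membership in $\mathcal C$ can be tested on sections, and $\mathcal C$ includes all jump \Mnat-convex functions. It is stable under pointwise limits by Lemma~\ref{LMlimit}. It is clearly stable under positive multiples, and $0\cdot f=\delta_{\dom f}$ is a limit of these. A section of a direct sum is a direct sum of sections, and its cells are products of cells. Hence $\mathcal C$ is stable under direct sums, where for $\Ex(D)$ we use (P3).

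By Lemma~\ref{LMnormal} it remains to treat \eqref{normal} with $F\in\mathcal C$. The function $f$ is the pointwise limit, as $R\to\infty$, of
\[
 f_R(y)=\min\{F(y,z,z)\mid\|z\|_\infty\leq R\},
\]
so it suffices to show $f_R\in\mathcal C$. Take a section $g$ of $f_R$. In $F$, substitute for $y$ as in this section, and substitute
\[
 -R+\sum_{j=1}^{2R}a_{ij}\qquad\text{and}\qquad -R+\sum_{j=1}^{2R}b_{ij}
\]
for the two occurrences of $z_i$, with new binary variables $a_{ij},b_{ij}$. This gives a section $G$ of $F$. The function $g$ arises from $G$ by applying the construction of Lemma~\ref{LMglue} to the pairs $(a_{ij},b_{ij})$, one after another. So $g$ is a valuated delta-matroid. The construction commutes with taking minors on the other elements. If $D$ were a cell of $g$, repeated use of Lemma~\ref{LMglue}(2) would therefore make $D$ a cell of a minor of $G$, and $F$ would contain $D$. This proves Theorem~\ref{THclosed}.

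\subsection{Proof of Theorem~\ref{THprime}}
\label{SCproofprime}

In this subsection $D$ is one of the delta-matroids in the theorem. Let $M$ be the cycle matroid of $G_n$ or the projective geometry of $V$, and let $\rho$ be its rank function. In both cases $M$ is 3-connected. The members of $D$ are independent in $M$, all bases belong to $D$, and whether an independent set belongs to $D$ depends only on its closure.

Moreover, $D$ has members of sizes $\rho(E)-1$ and $\rho(E)-2$. For $D(V)$ take subsets of an orthogonal basis. For $D_n$ take $\{12,o3,o4,o5\}$ and $\{o3,o4,o5\}$ in the minor $D_{15}$.

\begin{lemma}\label{LMaffine}
The family $D$ satisfies {\rm(P2)} and {\rm(P3)}, and its convex hull is full-dimensional.
\end{lemma}
\begin{proof}
A product decomposition of $D$ would induce one of the family of its largest members, which are the bases of $M$. As $M$ is connected, (P3) holds.

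Let an affine function $\ell$ with coefficients $c_e$ take only the values $0$ and $1$ on $D$. In a connected matroid, any two elements can be exchanged in a suitable basis. So any two coefficients differ by $0$ or $\pm1$, and $c$ is a constant vector plus the characteristic vector of a set $U\subseteq E$. The maximum and minimum of $|X\cap U|$ over the bases $X$ differ by
\[
 \rho(U)+\rho(E\setminus U)-\rho(E),
\]
which must be at most one. By 3-connectivity, $U$ or its complement has at most one element. Thus
\[
 \ell(X)=\ell_0(X)+\lambda\,(\rho(E)-|X|),
\]
where $\ell_0$ is $0$, $1$, $x_e$, or $1-x_e$. The members of sizes $\rho(E)-1$ and $\rho(E)-2$ show that both $\lambda$ and $2\lambda$ lie in $\{0,\pm1\}$. Hence $\lambda=0$, and (P2) holds. If $\ell$ vanishes on $D$, then $\ell=\ell_0=0$, because $M$ has no loop or coloop. This gives full dimension.
\end{proof}

Rigidity is obtained from the following additivity on faces.

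\begin{lemma}\label{LMproduct}
Let $w$ be a valuation on $D$, and let $D'\times D''$ be a face of $D$, where $D'$ has constant parity. For $X',Y'\in D'$, the difference $w(X'\cup X'')-w(Y'\cup X'')$ does not depend on $X''\in D''$.
\end{lemma}
\begin{proof}
The graph of a polytope is connected, so it suffices to consider the product of an edge of the convex hull of $D'$ and an edge of the convex hull of $D''$. This is a parallelogram face of $D$ whose diagonals have length at least three. If the sums of $w$ over the ends of the two diagonals were different, the diagonal with the smaller sum would be a two-point cell.
\end{proof}

\begin{lemma}\label{LMflat}
After an affine function is subtracted, the value $w(X)$ of a valuation on $D$ depends only on the closure of $X$ in $M$.
\end{lemma}
\begin{proof}
The bases form a face of $D$. On this face all cells of $w$ are base families of matroids, so $-w$ is a valuated matroid there \cite[Theorem 6.30]{Mur03}. Dress and Wenzel \cite[Theorem 5.11]{DW92} proved that a valuated matroid is affine on the bases if its underlying matroid is binary or is a finite projective space of dimension at least two. We may thus assume $w=0$ on the bases.

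The bases of a flat are connected by single exchanges. So let $X$ and $X-e+e'$ be members of $D$ with the same closure, and let $K$ be the circuit in $X+e'$. The members $Y\in D$ with $|Y\cap K|=|K|-1$ form a face. Neither the independence nor the closure of such a set depends on which element of $K$ is missing. The face is therefore the product of $\{K-k\mid k\in K\}$ with a family on $E\setminus K$. For a basis $Y\supseteq K-e'$, Lemma~\ref{LMproduct} gives
\[
 w(X)-w(X-e+e')=w(Y)-w(Y-e+e')=0. \qedhere
\]
\end{proof}

\begin{lemma}\label{LMforest}
The delta-matroid $D_n$ is rigid for every $n\geq15$.
\end{lemma}
\begin{proof}
By Lemma~\ref{LMflat} we may assume that the valuation $w$ depends only on the partition of the vertices into components, which we call blocks.

\smallskip
\noindent\emph{Reduction to $K_6$.}
Suppose that $z\in W$ is not in the block of the vertex $1$. The vertices of $T$ in the block of $z$ form a nonempty clique, so the partition is realized by a forest in which $z$ is a leaf. No member of $D_n$ leaves $z$ isolated. The members in which $z$ is a leaf thus form a face, and it is the product of $\{\{z1\},\{z2\},\{z3\}\}$ with a family that includes the spanning trees of $G_n-z$. By Lemma~\ref{LMproduct}, reattaching $z$ to $1$ changes $w$ by the same amount as it does in a spanning tree, namely zero.

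Hence we can move all of $W$ into the block of $1$ without changing $w$ or the number of blocks. The resulting partitions all occur in the minor $D_{15}$ of Example~\ref{EXforest}. The number of blocks is an affine function of the forest. So it suffices to prove, for $n=15$, that $w$ is an affine function of the number of blocks.

\smallskip
\noindent\emph{Absorbing two blocks.}
Call the vertices $1,\dots,5$ positive. Let $j$ be positive, and let $Q$ be either $\{o\}$ or a pair of positive vertices other than $j$. Then $Z=\{j\}\cup Q$ has label sum zero. If a partition has blocks $\{j\}$, $Q$, and $S$, we may \emph{absorb} the first two into $S$ by merging all three. We claim that this decreases $w$ by an amount $\kappa(j,Q)$ that is independent of $S$ and of the rest of the partition.

Choose an edge $e$ from $j$ to $Q$ and an edge $e'$ from $j$ to $S$. Consider the face on which the edge inside $Q$, if any, is present and all other edges meeting $Z$, except possibly $e$ and $e'$, are absent. On this face $x_e\leq x_{e'}$, since $Z$ cannot be a component. Apart from the fixed coordinates, the subface $x_e=x_{e'}$ is the product of $\{\emptyset,\{e,e'\}\}$ with the family of forests on $T\setminus Z$ whose components have nonzero sums. By Lemma~\ref{LMproduct}, the decrease is the same as when $T\setminus Z$ is a single block. This proves the claim.

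Merging three blocks $\{j\},\{j'\},Q$, with $j'$ positive, is an absorption in two ways, so $\kappa(j,Q)=\kappa(j',Q)$. Likewise, merging $\{j\},\{o\},\{i,k\}$ shows that $\kappa(j,\{o\})=\kappa(j,\{i,k\})$. Thus $\kappa$ is a constant. Subtracting $\kappa/2$ times the number of blocks, we may assume that absorption and its inverse do not change $w$. It remains to show that $w$ is now constant.

\smallskip
\noindent\emph{Three classes of forests.}
Let $\sigma$ be the number of blocks of sum $1$ minus the number of blocks of sum $-1$. Absorption preserves $\sigma$. A block with at least three vertices and a nonzero sum properly includes a set $Z$ as above. By inverse absorptions we thus reach a partition into $\{o\}$, $\mu$ positive pairs, and positive singletons. Here $\mu\in\{0,1,2\}$ and $\sigma=4-3\mu$.

Such a partition has a positive singleton $\{j\}$. Absorbing $\{j\}$ and a pair $\{i,k\}$ into $\{o\}$, and then releasing $\{k\}$ and $\{i,j\}$, interchanges $j$ and $k$. These interchanges connect all such partitions with the same $\mu$. Hence $w$ depends only on $\sigma\in\{4,1,-2\}$.

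\smallskip
\noindent\emph{Comparing the classes.}
The family $\argmin w$ is a delta-matroid and a nonempty union of these three classes. Consider the following table.
\[
\begin{array}{c|l|l|c|c}
\sigma(X)=\sigma(Y) & X & Y & e & \sigma(X\sd\{e\})\\ \hline
4 & \{o1,o2\} & \{o3,34\} & 34 & 1\\
1 & \{12\} & \{o3,o4,o5\} & 12 & 4\\
1 & \{45\} & \{45,12,13,o3,34\} & 12 & -2\\
-2 & \{12,34\} & \{12,o3,o4,o5\} & 34 & 1
\end{array}
\]
In each row, $X\sd\{e,e'\}$ has a component of label sum zero for every $e'\in X\sd Y$ other than $e$. By the exchange axiom, if $\argmin w$ includes the class in the first column, then it includes the class in the last. It follows that $\argmin w=D_{15}$.
\end{proof}

For $D(V)$ we use standard facts on nondegenerate symmetric bilinear spaces over $\FF_q$ with $q$ odd \cite{Lam05}. Such a space is determined by its dimension and discriminant. In particular it includes a copy of every such space of smaller dimension. It is the orthogonal sum of hyperbolic planes and an anisotropic space of dimension at most two, whose isometry type is its \emph{Witt class}. The Witt classes form a group in which every element is a sum of one-dimensional classes $\langle a\rangle$, and $-\langle a\rangle=\langle-a\rangle$.

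\begin{lemma}\label{LMgeom}
The delta-matroid $D(V)$ is rigid if $q$ is odd and $\dim V\geq13$.
\end{lemma}
\begin{proof}
By Lemma~\ref{LMflat} we may assume that $w(X)=\psi(U)$, where $U$ is the span of $X$.

Let $H$ be a hyperbolic plane, spanned by an isotropic vector $z\in E$ and a vector $u\in E$. On the face of all $X\in D(V)$ with $X\subseteq z^\perp\cup\{u\}$ we have $x_z\leq x_u$, since otherwise the Gram matrix has a zero row. For $Y\subseteq z^\perp\setminus\{z\}$, the Gram determinant of $Y\cup\{z,u\}$ is $-\beta(z,u)^2$ times that of $Y$. The subface $x_z=x_u$ is thus a product with the factor $\{\emptyset,\{z,u\}\}$. Lemma~\ref{LMproduct} gives
\begin{equation}\label{hyperbolic}
 \psi(U+H)-\psi(U)=\kappa(H)\qquad\text{for all nondegenerate }U\subseteq z^\perp,
\end{equation}
where $\kappa(H)=\psi(H)-\psi(0)$.

If two hyperbolic planes $H,H'$ share the isotropic vector $z$, take $U=H^\perp$. Then $U+H=U+H'=V$, so $\kappa(H)=\kappa(H')$. Two isotropic vectors that are not orthogonal span a hyperbolic plane. For orthogonal isotropic vectors $z,z'\in E$, choose a vector orthogonal to neither, and add a multiple of $z$ to make it isotropic. The result spans a hyperbolic plane with each of $z$ and $z'$. Hence $\kappa$ is a constant. Subtracting $\kappa|X|/2$ from $w$, we may assume by \eqref{hyperbolic} that adding an orthogonal hyperbolic plane does not change $\psi$.

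We next show that $\psi(U)$ depends only on the Witt class of $U$. It suffices to compare isometric anisotropic subspaces $U$ and $U'$. The space $(U+U')^\perp$ has codimension at most four and a radical of dimension at most four. It therefore includes a nondegenerate subspace of dimension at least five. In this subspace choose an orthogonal sum $U_1\perp U_2$, where $U_2$ is isometric to $U$ and $U_1$ is isometric to $U$ with the form negated. Both $U_1\perp U_2$ and $U\perp U_1$ are orthogonal sums of hyperbolic planes, so
\[
 \psi(U)=\psi(U\perp U_1\perp U_2)=\psi(U_2).
\]
In the same way $\psi(U')=\psi(U_2)$.

Let $I$ be the nonempty set of Witt classes on which $\psi$ is least. Suppose that $\omega+\langle a\rangle\in I$. Inside $V$ choose three mutually orthogonal nondegenerate subspaces: an anisotropic space of class $\omega$ with a basis $X$, a line of class $\langle a\rangle$ spanned by $v$, and a space with a basis $t_1,t_2,t_3$ whose Gram matrix is
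\begin{equation}\label{triangle}
 -2a\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}.
\end{equation}
This is possible because the total dimension is at most six. We identify these vectors with their multiples in $E$. The third space is isotropic and has determinant $-a$ modulo squares, so its Witt class is $\langle a\rangle$.

Both $X+v$ and $X\cup\{t_1,t_2,t_3\}$ now belong to the delta-matroid $\argmin w$. No set $X+t_i$ belongs to $D(V)$, so the exchange axiom at $v$ gives $X\in\argmin w$. That is, $\omega\in I$. Thus $I$ is stable under subtraction of every $\langle a\rangle$, and it is the whole Witt group. Hence $w$ is constant.
\end{proof}

Lemmas~\ref{LMaffine}, \ref{LMforest}, and~\ref{LMgeom} show that $D$ is prime. Finally, restrict $D_{15}$ to $\{o1,o2,o3\}$, or $D(V)$ to three vectors with Gram matrix \eqref{triangle}. In both cases we obtain the subsets of sizes $0$, $2$, and $3$ of a three-element set. Simultaneous exchange fails between the empty set and the full set \cite[Example 2.3]{Mur21}. Minors of s.e.\ jump systems are again s.e., so $D$ is not an s.e.\ jump system. This proves Theorem~\ref{THprime}.

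\subsection{Proof of Theorem~\ref{THmain}}
\label{SCproofmain}

We need to know that a function in few variables cannot contain our examples.

\begin{lemma}\label{LMdistinct}
Let $D$ be as in Theorem~\ref{THprime}. If $D$ is a cell of a section \eqref{section}, then the steps $s_e$ lie in distinct coordinates.
\end{lemma}
\begin{proof}
Let $D=\argmin(g+p)$, and let $e\neq e'$. The matroid $M$ has a circuit $K$ through $e$ whose closure avoids $e'$. In the projective geometry, take three points, one of them $e$, on a line that misses $e'$. In $G_n$, delete an end of $e'$ that is not an end of $e$, and take a cycle through $e$ in the remaining 2-connected graph.

Extend $K-e+e'$ to a basis $X$. Then $e\notin X$, $X\in D$, and $X-e'+e\notin D$. If $s_e=s_{e'}$, the function $g$ has the same value on these two sets, so $p_e>p_{e'}$. By symmetry $p_{e'}>p_e$, a contradiction.

If $s_e=-s_{e'}$, adding both $e$ and $e'$ to a set does not change $g$. As $M$ is 3-connected, it has a basis avoiding both elements and a basis including both. The first gives $p_e+p_{e'}>0$, and the second gives $p_e+p_{e'}\leq0$. This is again a contradiction.
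\end{proof}

By Theorems~\ref{THclosed} and~\ref{THprime}, the class $\Ex(D_n)$ is closed. By Lemma~\ref{LMdistinct} it includes all valuated jump systems in fewer than $n$ variables. Hence $\JJ_{n-1}\subseteq\Ex(D_n)$. A function whose set of minimizers is $D_n$ contains $D_n$, so it does not belong to $\JJ_{n-1}$.

We have $\delta_{D_n}\in\JJ$ by Lemma~\ref{LMbasic}(2). The function $d_n$ is the convolution of $\delta_{D_n}$ with the $\ell_1$-norm, which is separable convex, so $d_n\in\JJ$ by Theorem~\ref{THclosed}. This proves Theorem~\ref{THmain}.

\begin{remark}
For sets, the conclusion does not depend on the choice of (VJ) as the notion of convexity. The effective domain of \eqref{lift} is determined by those of $\tilde f,h_1,\dots,h_m$. So it cannot equal $D_n$ when the $h_j$ are arbitrary functions whose effective domains are jump systems in fewer than $n$ variables.
\end{remark}

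\section{Further limitations}
\label{SCfurther}

\subsection{Longer simultaneous exchanges}

Another way to extend jump \Mnat-convexity is to pass from (JM$_2$-EXC) to (JM$_r$-EXC). The case $r=3$ already admits both of the jump systems without simultaneous exchange given in \cite[Examples 2.2 and 2.3]{Mur21}. No fixed $r$ reaches all jump systems, however, even after the operations are applied.

\begin{theorem}\label{THlong}
{\rm(1)} For every symmetric matrix $A$ over a field of characteristic other than two, there is a delta-matroid $D$ such that $\delta_D$ lies outside the smallest closed class that includes $\Ex(D(A))$.

\noindent{\rm(2)} For every $r\geq2$, there is a delta-matroid $D$ such that $\delta_D$ lies outside the smallest closed class that includes all valuated jump systems satisfying {\rm(JM$_r$-EXC)}.
\end{theorem}
\begin{proof}
(1) Consider the ring generated by $1/2$, the entries of $A$, and the inverses of its nonzero principal minors. It is finitely generated, so its quotient by a maximal ideal is a finite field, of odd characteristic. The image of $A$ defines the same delta-matroid. We may therefore assume that $A$ is a matrix over $\FF_q$ with $q$ odd.

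The matrix $\left(\begin{smallmatrix}A&I\\I&0\end{smallmatrix}\right)$ is nonsingular. Its direct sum with an identity matrix defines a space $V$ of dimension at least $13$, and $D(A)$ is a minor of $D=D(V)$. Hence $\Ex(D(A))\subseteq\Ex(D)$. The latter class is closed by Theorems~\ref{THclosed} and~\ref{THprime}, and $\delta_D$ does not belong to it.

(2) Let $A$ be the adjacency matrix, over $\mathbb{Q}$, of a cycle whose vertex set $E$ has odd size greater than $r$. Its determinant is $2$. Its proper principal submatrices are adjacency matrices of bipartite graphs, and so are singular when their order is odd. Thus $\{\emptyset,E\}$ is the only pair of complementary members of $D(A)$. Such a pair is called a peerless antipode in \cite{CDFS26}.

Suppose that $f$ satisfies (JM$_r$-EXC) and that $D(A)$ is a cell of a section $g$ of $f$. We claim that some nonempty proper subset $Z$ of $E$ satisfies
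\[
 g(Z)+g(E\setminus Z)\leq g(\emptyset)+g(E).
\]
If $s_e=-s_{e'}$ for some $e,e'$, take $Z=\{e,e'\}$. Otherwise apply (JM$_r$-EXC) to the points given by $\emptyset$ and $E$, and write $u=\sum_{e\in Z}s_e$ with $1\leq|Z|\leq r$. This proves the claim. Both $Z$ and $E\setminus Z$ then belong to the cell, a contradiction. So every $f\in\JJ$ with (JM$_r$-EXC) lies in $\Ex(D(A))$, and (1) applies.
\end{proof}

\subsection{The number of closed classes}

The closure properties in \cite[Section 4]{Mur21} hold for many larger classes.

\begin{theorem}\label{THmany}
There are at least $2^{\aleph_0}$ closed classes between the class of jump \Mnat-convex functions and $\JJ$.
\end{theorem}
\begin{proof}
For an odd prime $p$, let $D^{(p)}=D(\FF_p^{13})$, taken with the standard bilinear form. We claim that the indicator function of $D^{(p')}$ does not contain $D^{(p)}$ when $p'\neq p$.

Suppose that it does. By Lemma~\ref{LMdistinct}, the section uses distinct coordinates. Every coordinate takes both values on $D^{(p)}$, so the section is the indicator function of a minor of $D^{(p')}$. The family $D^{(p)}$ is a face of this minor, and it is the whole minor because it is full-dimensional (Lemma~\ref{LMaffine}). As $\emptyset\in D^{(p)}$, the set $X^\circ$ that defines the minor belongs to $D^{(p')}$. A principal pivot on $X^\circ$ shows that $D^{(p)}=D(A)$ for a symmetric matrix $A$ over $\FF_{p'}$ \cite{Bou88}.

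The largest nonsingular principal submatrices of a symmetric matrix are indexed exactly by its column bases. So the columns of $A$ represent the projective geometry $\mathrm{PG}(12,p)$. This matroid is representable only in characteristic $p$ \cite{Oxl11}, which proves the claim.

For a set $P$ of odd primes, let $\mathcal C_P$ consist of the members of $\JJ$ that contain no $D^{(p)}$ with $p\in P$. It is an intersection of closed classes, and hence closed. By the claim, the indicator function of $D^{(p)}$ belongs to $\mathcal C_P$ exactly when $p\notin P$. The classes $\mathcal C_P$ are thus distinct.
\end{proof}

\subsection{Two variables}

Finally we show that one-dimensional constraints, as used for general factors, already fail in the plane. Let $S$ be the set of ten points of $\{0,\dots,4\}\times\{0,1,2\}$ marked by $\bullet$ below.
\[
\begin{array}{c|ccccc}
2&\bullet&\circ&\bullet&\circ&\bullet\\
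1&\circ&\bullet&\bullet&\bullet&\circ\\
0&\bullet&\bullet&\circ&\bullet&\bullet\\ \hline
 &0&1&2&3&4
\end{array}
\]
No two missing points of the box are adjacent, so $S$ is a jump system. The proof below follows the usual alternating walk argument for compositions \cite{BC95}. The idea of placing points joined across gaps in a single constant-parity system appears in the notion of coverability of \cite{KKR19}.

\begin{theorem}\label{THplane}
No function with effective domain $S$ arises by finitely many operations from jump \Mnat-convex functions and univariate valuated jump systems.
\end{theorem}
\begin{proof}
Suppose the contrary. By (VJ), the effective domain of a univariate valuated jump system is a jump system. Repeated use of Lemma~\ref{LMnormal} gives
\[
 S=\{x\mid(x,z,z)\in K\text{ for some }z\},
\]
where $K$ is, up to the order of the coordinates, a product of s.e.\ jump systems and one-dimensional jump systems. Replace each s.e.\ factor by its parity lift, and identify the new coordinate with that of a new factor $\{0,1\}$. Now every factor has constant parity or is one-dimensional.

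Fix a point of $K$ of the form $((0,0),z,z)$. Cut each one-dimensional factor between every two of its elements that differ by one, and keep only the piece on which the fixed point lies. Each piece is a progression of difference two. We obtain a product $K'\subseteq K$ of constant-parity jump systems. By the composition theorem \cite{BC95,Mur21}, the set
\[
 S'=\{x\mid(x,z,z)\in K'\text{ for some }z\}
\]
is a jump system. It has constant parity, and $(0,0)\in S'\subseteq S$.

We claim that if $x\in S'$ and a step $s$ satisfies $x+s\notin S$ and $x+2s\in S$, then $x+2s\in S'$. Take $u_0=(x,z,z)\in K'$ and $v=(x+2s,z',z')\in K$, and let $s_0=(s,0,0)$. Suppose inductively that $u_i\in K'$, that $s_i$ is a $(u_i,v)$-increment, and that $u_i+s_i=(x+s,z'',z'')$ for some $z''$. This point is not in $K$, since $x+s\notin S$. In the factor that $s_i$ changes, there is therefore a $(u_i+s_i,v)$-increment $t_i$ with $u_{i+1}=u_i+s_i+t_i\in K$. In a one-dimensional factor this move crosses a gap, so $u_{i+1}\in K'$.

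If $t_i$ changes one of the two coordinates of $x$, then $t_i=s_0$, and $u_{i+1}$ shows that $x+2s\in S'$. Otherwise let $s_{i+1}$ be the same step as $t_i$ in the other copy of that coordinate, and continue. The distance to $v$ decreases at every round, so the process stops. This proves the claim.

The claim places $(0,2)$, $(2,2)$, $(4,2)$, and $(4,0)$ in $S'$, in this order. A constant-parity jump system that includes $(0,0)$ and $(4,0)$ also includes $(2,0)$. But $(2,0)\notin S$, a contradiction.
\end{proof}

\end{document}
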